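# The exact limit of temporal scaling for strong convergence towards the minimum norm solution in gradient systems of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on a Hilbert space, with Lipschitz gradient and nonempty solution set. We feed the rescaled gradient $\beta(t)\nabla f$ into a stable linear system with constant scalar coefficients and positive static gain. This covers the first-order and heavy ball dynamics with temporal scaling and Tikhonov regularization, and their analogues of any order. A frequency inequality attaches to the system a number $\gamma^*\in[0,+\infty]$, which we show to be the exact limit on the exponential growth of $\beta$. Suppose that the inequality can be satisfied strictly, and that $\beta$ increases to infinity with $(\dot\beta/\beta)'\to0$ and $\limsup\dot\beta/\beta<\gamma^*$. Then every trajectory converges strongly to the minimum norm solution, and the values converge at the rate $o(1/\beta)$. If instead $\liminf\dot\beta/\beta>\gamma^*$ and $\dot\beta=\mathcal O(\beta^2)$, then in infinite dimension some such $f$ produces an exponentially unbounded trajectory. The convergence result extends to smooth strongly convex penalization functions. We also characterize the systems with $\gamma^*=+\infty$, and compute $\gamma^*$ for the heavy ball and for a family of third-order systems.

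## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a convex function $f:\mathcal H\to\mathbb R$ with Lipschitz gradient, we study the problem
$$\min\{f(x):x\in\mathcal H\},\tag{$\mathcal P$}$$
and we suppose that $S:=\operatorname{argmin}f$ is nonempty.

Bagy, Chbani and Riahi [1] approach $(\mathcal P)$ through the system
$$\dot x+\beta(t)\nabla f(x)+cx=0.\tag{1}$$
For a class of scalings with $\dot\beta/\beta<c$ they obtain $f(x(t))-\min f=\mathcal O(1/\beta(t))$. When $\dot\beta/\beta\to0$, they obtain the rate $o(1/\beta)$ and strong convergence to the minimum norm solution. They note that the same rates hold [2] for
$$\ddot x+\alpha\dot x+\beta(t)\nabla f(x)+cx=0,\tag{2}$$
report that (1) performs better numerically, and ask for penalization functions other than the squared norm.

Since both rates are $1/\beta$, what distinguishes two such systems is how fast $\beta$ may grow. Our aim is to determine this growth for systems of every order at once. We consider
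$$\dot Z=AZ-B\big(\beta(t)\nabla f(x)+\nabla h(x)\big),\qquad x=CZ,\qquad t\ge t_0.\tag{3}$$
Here $Z(t)\in\mathcal H^n$, and $A,B,C$ are real matrices of sizes $n\times n$, $n\times1$ and $1\times n$. **Throughout the paper, the eigenvalues of $A$ have negative real parts, and**
$$G(s):=C(sI-A)^{-1}B\quad\text{satisfies}\quad G(0)=1/c>0 .$$

The function $h$ is convex. For constant $\beta$, the equilibrium value of $x$ minimizes $\beta f+g$, where $g:=\frac c2\|\cdot\|^2+h$. We denote by $x^*$ the minimizer of $g$ on $S$. It is the minimum norm solution when $h=0$.

Systems (1) and (2) correspond to $G=1/(s+c)$ and $G=1/(s^2+\alpha s+c)$. More generally, $P(\frac d{dt})z+\beta\nabla f(Q(\frac d{dt})z)=0$ corresponds to $G=Q/P$ when $\deg Q<\deg P$.

Let $\mathcal M$ be the set of functions of Lévy–Khintchine form
$$M(s)=k+bs-\sigma s^2+\int\big(1-e^{s\tau}+s\tau\mathbf 1_{|\tau|\le1}\big)\,\nu(d\tau),\tag{4}$$
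where $k,\sigma\ge0$, $b\in\mathbb R$, and $\nu$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,\tau^2)\,d\nu<\infty$. We call $M\in\mathcal M$ an *admissible multiplier* if $\operatorname{Re}(M(i\omega)G(i\omega))\ge0$ for all real $\omega$. The *critical scaling* is
$$\gamma^*:=\sup\{\gamma>0:\ M(-\gamma)>0\text{ for some admissible }M\},\qquad\sup\emptyset:=0.\tag{5}$$
Our main results are as follows.

- **Below $\gamma^*$ (Theorem 4).** Suppose that some multiplier is strictly admissible, in the sense of $(\mathbf H_G)$ below. If $\beta$ increases to infinity, $(\dot\beta/\beta)'\to0$ and $\limsup\dot\beta/\beta<\gamma^*$, then
$$x(t)\to x^*\text{ strongly},\qquad f(x(t))-\min f=o\Big(\frac1{\beta(t)}\Big),\qquad\|\nabla f(x(t))\|^2=o\Big(\frac1{\beta(t)}\Big).$$
- **Above $\gamma^*$ (Theorem 6).** If $\dim\mathcal H=\infty$, $h=0$, $\liminf\dot\beta/\beta>\gamma^*$ and $\dot\beta=\mathcal O(\beta^2)$, then for some $f$ a trajectory grows exponentially.

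Let us recall the earlier work. For the first-order flow, strong convergence goes back to Attouch and Cominetti [3]. After a change of time, the theorem of Cominetti, Peypouquet and Sorin [4] gives it for (1) whenever $\beta\to\infty$. Attouch and Czarnecki [5] treat general penalization functions under an integral condition linking $f$ and $\beta$.

Inertial systems have been analysed individually, through specially designed energies or by averaging [2, 6, 7]. For Nesterov damping with the critical Tikhonov coefficient $c/t^2$, strong convergence was left open in [6]. It was recently proved for damping constants larger than $3$ in [8]; see also [9, 10]. This is (2) with an exponential $\beta$, written in another time variable.

Our tools come from absolute stability. The affine part of (4) is Popov's multiplier, the quadratic term goes back to Yakubovich, and the integral term to O'Shea and to Zames and Falb [11]. Multipliers have been applied to optimization in [13, 14], and to exponential rates in [15, 16]. The homotopy in Lemma 3 follows an idea of Megretski and Rantzer [12].

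The closest precedent for our converse is due to Kharitenko and Scherer [17]. Using duality and interpolation, they show that the Zames–Falb test for time-invariant discrete loops is exact when the dimension is unrestricted. We borrow this strategy. In (3), however, the gain is unbounded, the quantity to be determined is its growth rate, and the limit $x^*$ is in general not an equilibrium at any time.

Section 2 proves convergence below $\gamma^*$, and Section 3 proves divergence above it. Section 4 treats particular choices of $G$ and $\beta$. Section 5 compares first-order, second-order and Hessian-damped systems. Section 6 discusses the scope of the results, and two auxiliary lemmas are proved in the Appendix.

## 2 Convergence rates below the critical scaling

Let $r\ge1$ and $\ell\ne0$ be defined by $G(s)\sim\ell s^{-r}$ at infinity. We write $\tilde\omega:=\sqrt{1+\omega^2}$ and $\kappa:=\dot\beta/\beta$, and we use the following conditions:

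$$(\mathbf H_f)\quad\begin{cases}(i)&f\text{ and }h\text{ are convex and differentiable, with Lipschitz gradients},\\(ii)&S\ne\emptyset;\end{cases}$$

$$(\mathbf H_\beta)\quad\begin{cases}(i)&\beta\text{ is positive, nondecreasing and }\mathcal C^2,\text{ and }\beta(t)\to+\infty,\\(ii)&\dot\kappa(t)\to0;\end{cases}$$

$(\mathbf H_G)$ there exist $M\in\mathcal M$ and $\mu>0$ such that
$$\operatorname{Re}\big(M(i\omega)G(i\omega)\big)\ge\mu\,\tilde\omega^{2-2r}\qquad\text{for all }\omega\in\mathbb R.\tag{6}$$

Under $(\mathbf H_f)$, the Cauchy problem for (3) has a unique global solution. The letter $K$ denotes positive constants which may change from line to line.

Every $M\in\mathcal M$ is continuous on the imaginary axis, where $\operatorname{Re}M\ge0$ and $|M(i\omega)|\le K\tilde\omega^2$. The function $\gamma\mapsto M(-\gamma)\in[-\infty,\infty)$ is concave on $[0,\infty)$, and $M(0)=k\ge0$. We also write $M$ for the operator with Fourier symbol $M(i\omega)$:
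$$(Mu)(t)=ku(t)+b\dot u(t)-\sigma\ddot u(t)+\int\big(u(t)-u(t+\tau)+\tau\mathbf 1_{|\tau|\le1}\dot u(t)\big)\,\nu(d\tau).\tag{7}$$

**Lemma 1.** *Assume $(\mathbf H_G)$. Then $r\in\{1,2\}$, $\ell>0$ and $\gamma^*>0$. For every $\gamma\in[0,\gamma^*)$ there are $\bar\gamma>\gamma$ and $M\in\mathcal M$ such that:*

*i) (6) holds for some $\mu>0$;*

*ii) $\nu$ has bounded support, and $M>0$ on $[-\bar\gamma,0]$;*

*iii) if $r=2$, then $\sigma=0$ and $\nu$ is finite.*

*Proof.* Let $M_0$ satisfy (6). Since $\operatorname{Re}M_0(i\omega)\ge0$, we have $G(i\omega)\notin(-\infty,0]$. The continuous argument of $G(i\omega)$ starting from $\arg G(0)=0$ therefore stays in $(-\pi,\pi)$. Its limit at $+\infty$ is $-r\pi/2-j\pi$, where $j$ is the number of zeros of $G$ in the right half-plane. Hence $j=0$ and $r\le2$. In particular $G>0$ on $[0,\infty)$, so $\ell>0$.

As $|G(i\omega)|\le K\tilde\omega^{2-2r}$, inequality (6) survives, with a smaller $\mu$, any uniformly small change of the multiplier. Two such changes are adding a small positive constant and removing the part of $\nu$ outside a large interval $[-R,R]$. So we may suppose that $M_0(0)>0$ and that the measure of $M_0$ has bounded support. Then $M_0$ is entire, and $\gamma^*>0$.

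By (5), there are $\bar\gamma>\gamma$ and an admissible $M_1$ with $M_1(-\bar\gamma)>0$. For small $\eta>0$, the multiplier $M_1+\eta M_0$ satisfies (6) and is positive at $0$ and at $-\bar\gamma$. These properties survive the truncation of its measure to $[-R,R]$ for large $R$, the last one by dominated convergence. Concavity gives ii). Assertion iii) is Lemma A.1. $\square$

We now fix such $M$ and $\bar\gamma$. The next estimate takes the place of an energy function. We write $a_-:=\max(-a,0)$.

**Lemma 2.** *There are $\varepsilon\in(0,1]$ and $K_0>0$, depending only on $A,B,C,M,\bar\gamma$, with the following property. Let $f_1,f_2$ be convex functions with Lipschitz gradients and $f_j\ge f_j(0)=0$, and let $p\in\mathcal H$. Let $\tilde\beta:\mathbb R\to(0,\infty)$ be bounded and $\mathcal C^2$, with*
$$0\le(\ln\tilde\beta)'\le\bar\gamma,\qquad|(\ln\tilde\beta)''|\le\varepsilon .$$
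*Let $\zeta$ be a bounded solution on $[0,\infty)$ of*
$$\dot\zeta=A\zeta-Bw,\qquad\xi=C\zeta,\qquad w=\tilde\beta\nabla f_1(\xi)+\nabla f_2(\xi)+p.\tag{8}$$
*Then, for $T\ge2$ and $\chi(t):=1/\cosh(\varepsilon(t-T))$,*
$$\int_1^\infty\chi^2\big(\|\zeta\|^2+\|\dot\xi\|^2+\tilde\beta f_1(\xi)\big)\le K_0\int_1^\infty\chi^2\langle p,\xi\rangle_-+K_1e^{-2\varepsilon T}\big(\|\zeta(0)\|^2+\|p\|^2\big).\tag{9}$$
*The constant $K_1$ depends in addition only on upper bounds for $\tilde\beta(1)$ and for the Lipschitz constants of $\nabla f_1$ and $\nabla f_2$.*

*Proof.* In this proof $K$ depends only on $A,B,C,M,\bar\gamma$, and not on $\varepsilon$. Let $\nu$ be supported in $[-R,R]$. After changing $b$, we may omit the indicator function in (7). We shall use
$$|\dot\chi|\le\varepsilon\chi,\qquad|\ddot\chi|\le\varepsilon^2\chi,\qquad|(\ln\chi)''|\le\varepsilon^2,\qquad\chi(t+\tau)\le e^{|\tau|}\chi(t).\tag{10}$$

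*Step 1: extension to the real line.* Multiply $\zeta$ by a fixed smooth function which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Keep the name $\zeta$, and define $\xi$ and $w$ on $\mathbb R$ by the last two formulas in (8). Nothing changes on $[1,\infty)$. We now have $\zeta\in W^{2,\infty}(\mathbb R)$, $w\in W^{1,\infty}(\mathbb R)$ and
$$\dot\zeta=A\zeta-Bw+e,$$
where $e=Bp$ on $(-\infty,0]$ and $e=0$ on $[1,\infty)$. Gronwall's lemma on $[0,1]$ and the bound $\chi(t)\le2e^{\varepsilon(t-T)}$ give
$$\|\chi e\|_{H^1}^2+\int_{-\infty}^1\chi^2|\langle p,\xi\rangle|\le K_1'e^{-2\varepsilon T}\big(\|\zeta(0)\|^2+\|p\|^2\big),\tag{11}$$
where $K_1'$ has the dependence allowed for $K_1$. We estimate $I:=\int_{\mathbb R}\chi^2\langle w,M\xi\rangle$ from both sides.

*Step 2: lower bound, by convexity.* If $\varphi$ is convex with Lipschitz gradient and $\varphi(0)=0$, then almost everywhere
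$$\langle\nabla\varphi(\xi),M\xi\rangle\ge M(\varphi\circ\xi).\tag{12}$$
Indeed, the first-derivative terms in (7) give an equality by the chain rule. For the terms in $k$ and $\nu$, apply the convexity inequality at $\xi(t)$ to the points $0$ and $\xi(t+\tau)$. For the term in $\sigma$, monotonicity of $\nabla\varphi$ gives $(\varphi\circ\xi)''\ge\langle\nabla\varphi(\xi),\ddot\xi\rangle$.

Let $M^*$ be the formal adjoint of $M$, so that $M^*e^{qt}=M(-q)e^{qt}$ for constant $q$. Let $\psi$ be $\chi^2\tilde\beta$ or $\chi^2$, and put $q=\dot\psi/\psi$. Then $-2\varepsilon\le q\le\bar\gamma+2\varepsilon$ and $|\dot q|\le3\varepsilon$. For fixed $t$, the function
$$\tau\mapsto\psi(t-\tau)/\psi(t)-e^{-q(t)\tau}$$
vanishes at $0$ together with its derivative, and its second derivative is bounded by $K\varepsilon$ on $[-R,R]$. Hence $|M^*\psi/\psi-M(-q)|\le K\varepsilon$. By Lemma 1 ii), we get $K^{-1}\psi\le M^*\psi\le K\psi$ for small $\varepsilon$.

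Apply (12) to $f_1$ and to $f_2+\langle p,\cdot\rangle$. The weights belong to $W^{2,1}(\mathbb R)$, so we may transfer $M$ to them:
$$I\ge\int f_1(\xi)\,M^*(\chi^2\tilde\beta)+\int\big(f_2(\xi)+\langle p,\xi\rangle\big)M^*(\chi^2)\ge\frac1K\int\chi^2\tilde\beta f_1(\xi)-K\int\chi^2\langle p,\xi\rangle_-.\tag{13}$$

*Step 3: upper bound, by the frequency inequality.* Put $U=\chi\zeta$, $X=\chi\xi$ and $W=\chi w$. Then
$$\dot U=AU-BW+E,\qquad E=(\dot\chi/\chi)U+\chi e.$$
Define $N(U)^2:=\|U\|_{L^2}^2+\|C\dot U\|_{L^2}^2$ and $|W|:=\|W\|_{H^{1-r}}$. By (10),
$$N(E)\le K\varepsilon N(U)+K\|\chi e\|_{H^1}.$$
Taking Fourier transforms gives
$$\hat U=(i\omega-A)^{-1}(\hat E-B\hat W),\qquad\hat X=-G(i\omega)\hat W+C(i\omega-A)^{-1}\hat E.$$
Since $r\le2$, it follows that $N(U)\le K(|W|+N(E))$. For small $\varepsilon$ we deduce
$$N(U)\le K\big(|W|+\|\chi e\|_{H^1}\big).\tag{14}$$

We have $(i\omega-A)^{-1}=(1+i\omega)^{-1}I+\mathcal O(\tilde\omega^{-2})$, and $|M(i\omega)|\le K\tilde\omega^{3-r}$ by Lemma 1 iii). Thus
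$$\|M(i\omega)C(i\omega-A)^{-1}\hat E\|\le K\tilde\omega^{1-r}\big(\|\hat E\|+|\omega|\,\|C\hat E\|\big).$$
Plancherel's theorem and (6) yield
$$\int\langle W,MX\rangle\le-\mu|W|^2+K|W|\,N(E).\tag{15}$$

It remains to estimate the commutator $\Gamma:=\chi M\xi-MX$. It equals
$$\Gamma=-b\dot\chi\xi+\sigma(2\dot\chi\dot\xi+\ddot\chi\xi)+\int\Gamma_\tau\,\nu(d\tau),$$
where
$$\Gamma_\tau(t)=\big(\chi(t+\tau)-\chi(t)\big)\big(\xi(t+\tau)-\xi(t)\big)+\big(\chi(t+\tau)-\chi(t)-\tau\dot\chi(t)\big)\xi(t).$$
By (10), we have $\|\chi\xi\|_{L^2}+\|\chi\dot\xi\|_{L^2}\le KN(U)$. For $|\tau|\le R$, the same bounds give
$$\|\Gamma_\tau\|_{L^2}\le K\varepsilon\tau^2N(U),\qquad\|\Gamma_\tau\|_{H^1}\le K\varepsilon N(U).$$
If $r=1$ we use the first inequality. If $r=2$ we use the second, recalling that $\sigma=0$ and that $\nu$ is finite. In both cases $\|\Gamma\|_{H^{r-1}}\le K\varepsilon N(U)$.

Since $I=\int\langle W,MX+\Gamma\rangle$, inequalities (14) and (15) give
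$$I\le-(\mu-K\varepsilon)|W|^2+K|W|\,\|\chi e\|_{H^1}.$$
Fix $\varepsilon$ small enough. Young's inequality and (14) then give
$$I\le-\frac1K\int\chi^2\big(\|\zeta\|^2+\|\dot\xi\|^2\big)+K\|\chi e\|_{H^1}^2.$$
Together with (11) and (13), this proves (9). $\square$

The operator $M$ involves future values of the trajectory, which is why Lemma 2 assumes boundedness. We first establish boundedness for autonomous systems.

**Lemma 3.** *Assume $(\mathbf H_G)$. If $\varphi$ is convex with Lipschitz gradient, then every solution of $\dot Z=AZ-B\nabla\varphi(CZ)$ is bounded on $[0,\infty)$.*

*Proof.* Let $y$ minimize $\varphi+\frac c2\|\cdot\|^2$. Then $-cA^{-1}By$ is an equilibrium. Translating it to the origin replaces $\varphi$ by $\varphi(y+\cdot)-\varphi(y)-\langle\nabla\varphi(y),\cdot\rangle$. So we may suppose that $\varphi\ge\varphi(0)=0$.

Consider the systems associated with $\lambda\varphi$, for $0\le\lambda\le1$. Apply Lemma 2 with $f_1=0$, $f_2=\lambda\varphi$, $p=0$ and $\tilde\beta=1$. Together with Gronwall's lemma, it shows that every bounded solution satisfies, for $T\ge2$,
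$$\|Z(T)\|^2\le K\int_{T-1}^T\|Z\|^2\le Ke^{-2\varepsilon T}\|Z(0)\|^2 .$$
Hence there is $T_0$, independent of $\lambda$, such that $\|Z(T_0)\|\le\frac12\|Z(0)\|$ for all bounded solutions.

By Gronwall's lemma again, two solutions with parameters $\lambda,\lambda'$ and the same initial value differ at time $T_0$ by at most $K_2|\lambda-\lambda'|\,\|Z(0)\|$, for a fixed $K_2$. Suppose that all solutions are bounded for $\lambda$, and that $|\lambda-\lambda'|\le1/(2K_2)$. Then the time-$T_0$ map for $\lambda'$ does not increase the norm, so all solutions are bounded for $\lambda'$. The property holds for $\lambda=0$, and finitely many steps lead to $\lambda=1$. $\square$

**Theorem 4.** *Assume $(\mathbf H_f)$, $(\mathbf H_\beta)$, $(\mathbf H_G)$ and*
$$\limsup_{t\to+\infty}\frac{\dot\beta(t)}{\beta(t)}<\gamma^*.$$
*Then, for every solution of (3), $x(t)$ converges strongly to $x^*$, and*
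$$f(x(t))-\min f=o\Big(\frac1{\beta(t)}\Big),\qquad\|\nabla f(x(t))\|^2=o\Big(\frac1{\beta(t)}\Big).$$
*If $r=1$, we also have $\int_{T-1}^T\|\beta(t)\nabla f(x(t))+\nabla g(x^*)\|^2dt\to0$ as $T\to+\infty$.*

*Proof.* Take $M$ and $\bar\gamma>\limsup\kappa$ from Lemma 1, and $\varepsilon,K_0$ from Lemma 2. Put $\Lambda=4\bar\gamma/\varepsilon$. After a translation of time, $0\le\kappa\le\bar\gamma$ and $|\dot\kappa|\le\varepsilon/2$ on $[-\Lambda,\infty)$. Set
$$f_1(u)=f(x^*+u)-\min f,\qquad f_2(u)=h(x^*+u)-h(x^*)-\langle\nabla h(x^*),u\rangle,\qquad p=\nabla g(x^*).$$
Then $\zeta:=Z+cA^{-1}Bx^*$ solves (8) with $\beta$ in place of $\tilde\beta$, and $\xi=x-x^*$.

*Freezing the scaling after time $T$.* Let $T\ge2$. Choose a $\mathcal C^1$ function $\vartheta:\mathbb R\to[0,1]$ which equals $1$ on $[0,T]$, vanishes outside $[-\Lambda,T+\Lambda]$, and satisfies $|\dot\vartheta|\le2/\Lambda$. The function
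$$\tilde\beta(t)=\beta(0)\exp\int_0^t\vartheta\kappa$$
satisfies the hypotheses of Lemma 2. It equals $\beta$ on $[0,T]$ and is eventually constant. The solution of (8) with initial value $\zeta(0)$ is therefore bounded, by Lemma 3. It satisfies (9), and it coincides with $\zeta$ on $[0,T]$.

*Selection of the limit.* For $\lambda\ge0$, define
$$\Theta(\lambda):=\sup_{u\in\mathcal H}\Big\{K_0\langle p,u\rangle_--\frac{\|u\|^2}{2\|C\|^2}-\frac\lambda2f_1(u)\Big\}.$$
This function is finite, nonnegative and nonincreasing. We claim that it tends to $0$ at infinity.

Otherwise there are $\lambda_j\to\infty$ and points $u_j$ at which the expression in braces exceeds a fixed positive number. The sequence $(u_j)$ is then bounded, and $f_1(u_j)\to0$. A subsequence converges weakly to some $u$, and $x^*+u\in S$ by lower semicontinuity. Optimality of $x^*$ gives $\langle p,u\rangle\ge0$. So $\langle p,u_j\rangle_-\to0$ along this subsequence, a contradiction.

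By the definition of $\Theta$, the first term on the right of (9) is at most half the left side plus $\int_1^\infty\chi^2\Theta(\tilde\beta)$. Moreover,
$$\int_1^\infty\chi^2\Theta(\tilde\beta)\le\Theta(0)\int_{-\infty}^{T/2}\chi^2+\frac2\varepsilon\,\Theta(\beta(T/2))\longrightarrow0 .$$
Since $K_1$ does not depend on $T$, the original trajectory satisfies
$$\int_{T-1}^T\big(\|\zeta\|^2+\|\dot x\|^2+\beta f_1(\xi)\big)\,dt\longrightarrow0.\tag{16}$$
Thus $\|x-x^*\|_{H^1(T-1,T)}\to0$, which implies $x(t)\to x^*$ strongly.

*Rates.* The function $\mathcal E:=\beta f_1(\xi)$ satisfies
$$\dot{\mathcal E}=\kappa\mathcal E+\langle w,\dot x\rangle-\langle\nabla f_2(\xi)+p,\dot x\rangle .$$
By (16), the first and third terms on the right tend to $0$ in $L^1(T-1,T)$.

If $r=1$, then $\dot x=CA\zeta-\ell w$. So $w\to0$ in $L^2(T-1,T)$, which gives the last assertion of the theorem. It also shows that $\mathcal E\to0$ in $W^{1,1}(T-1,T)$.

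If $r=2$, then $CB=0$ and $\ddot x=CA^2\zeta-\ell w$. In the derivative of $\mathcal E+\|\dot x\|^2/(2\ell)$, the term $\langle w,\dot x\rangle$ is therefore replaced by $\langle CA^2\zeta,\dot x\rangle/\ell$. By (16), this sum tends to $0$ in $W^{1,1}(T-1,T)$.

In both cases $\mathcal E(t)\to0$. The gradient rate follows from the classical inequality $\|\nabla f\|^2\le2L(f-\min f)$, where $L$ is a Lipschitz constant of $\nabla f$. $\square$

## 3 Divergence above the critical scaling

Condition $(\mathbf H_G)$ is not needed for the construction in this section. For $d\ge1$ and $v\in\mathcal C_c^\infty(\mathbb R;\mathbb R^d)$, put
$$Z_v(y)=-\int_{-\infty}^ye^{(y-y')A}Bv(y')\,dy',\qquad x_v=CZ_v,\qquad\phi_v(\tau)=\int v(y)\cdot x_v(y+\tau)\,dy.$$
These functions are smooth, vanish near $-\infty$, and decay exponentially at $+\infty$ together with their derivatives. As $d$ is arbitrary, the functions $\phi_v$ form a convex cone $\mathcal K$. With the unitary Fourier transform, every $M\in\mathcal M$ satisfies
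$$(M\phi_v)(0)=-\int\operatorname{Re}\big(M(i\omega)G(i\omega)\big)\,|\hat v(\omega)|^2\,d\omega.\tag{17}$$

For $\gamma>0$ and $\phi\in\mathcal K$, define
$$\Omega(\tau)=\frac{(1-e^{-\gamma\tau})^2}{1+e^{-\gamma\tau}},\qquad\mathcal T_\gamma\phi(\tau)=\frac{\phi(0)-\phi(\tau)+\phi'(0)(1-e^{-\gamma\tau})/\gamma}{\Omega(\tau)}.$$
The function $\mathcal T_\gamma\phi$ extends continuously to $[-\infty,+\infty]$. Its values at $-\infty$, $0$ and $+\infty$ are, respectively,
$$-\frac{\phi'(0)}\gamma,\qquad-\frac{\phi''(0)+\gamma\phi'(0)}{\gamma^2},\qquad\phi(0)+\frac{\phi'(0)}\gamma.\tag{18}$$

**Lemma 5.** *Let $\gamma>0$.*

*i) If $\gamma>\gamma^*$, there is $\phi\in\mathcal K$ with $\inf\mathcal T_\gamma\phi>0$.*

*ii) If some $\phi\in\mathcal K$ satisfies $\phi'(0)<0$ and $\mathcal T_\gamma\phi\ge0$, then $\gamma^*\le\gamma$.*

*Proof.* i) Suppose that there is no such $\phi$. In $\mathcal C([-\infty,+\infty])$, the convex cone $\mathcal T_\gamma\mathcal K$ is then disjoint from the open cone of positive functions. The Hahn–Banach and Riesz theorems give a probability measure $m$ with $\int\mathcal T_\gamma\phi\,dm\le0$ for all $\phi\in\mathcal K$.

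By (18), this integral equals $(M\phi)(0)$, where
$$M(s)=-m\{-\infty\}\frac s\gamma-m\{0\}\frac{s(s+\gamma)}{\gamma^2}+m\{+\infty\}\Big(1+\frac s\gamma\Big)+\int_{\mathbb R\setminus\{0\}}\Big(1-e^{s\tau}+\frac s\gamma(1-e^{-\gamma\tau})\Big)\frac{m(d\tau)}{\Omega(\tau)}.$$
Both $\min(1,\tau^2)$ and $|(1-e^{-\gamma\tau})/\gamma-\tau\mathbf 1_{|\tau|\le1}|$ are bounded by $K\Omega(\tau)$. Hence $M\in\mathcal M$.

By (17) and density, $\int\operatorname{Re}(MG)|\hat v|^2\ge0$ for every real Schwartz function $v$. Since $\operatorname{Re}(MG)$ is even and continuous, $M$ is admissible.

Each of the four expressions weighted by $m$ is positive for $-\gamma<s<0$. For the last one, this holds because it is strictly concave in $s$ and vanishes at both endpoints. Thus $M>0$ on $(-\gamma,0)$, and $\gamma^*\ge\gamma$. This is a contradiction.

ii) If $\gamma^*>\gamma$, concavity gives an admissible $M$ with $M(-\gamma)>0$. Put $a=-\phi'(0)>0$. The function $\psi(\tau)=\phi(\tau)-(a/\gamma)e^{-\gamma\tau}$ attains its maximum at $0$. This maximum is nonnegative because $\psi(+\infty)=0$. Formula (7) then gives $(M\psi)(0)\ge0$. So $(M\phi)(0)\ge(a/\gamma)M(-\gamma)>0$, contrary to (17). $\square$

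**Theorem 6.** *Suppose that $\dim\mathcal H=\infty$ and $h=0$. Let $\beta$ be positive and $\mathcal C^1$, with*
$$\liminf_{t\to+\infty}\frac{\dot\beta(t)}{\beta(t)}>\gamma^*\qquad\text{and}\qquad\dot\beta=\mathcal O(\beta^2).$$
*Then there exist $f$ satisfying $(\mathbf H_f)$ with $x^*=0$, constants $K,\rho>0$, and a solution of (3) such that*
$$\|x(t)\|=Ke^{\rho t}\qquad\text{for all large }t .$$
*If $\dot\beta/\beta$ is bounded, this solution also satisfies $\beta(t)\big(f(x(t))-\min f\big)\to+\infty$.*

*Proof.* We construct the trajectory first, as a travelling wave, and then fit $f$ to it.

*Step 1: the trajectory.* Fix $\gamma\in(\gamma^*,\liminf\kappa)$, and take $\phi_v$ from Lemma 5 i). For $\rho>0$, put
$$\phi(\tau)=\int v(y)\cdot x_v(y+\tau)\,e^{-2\rho y}\,dy.$$
This function tends to $0$ at $\pm\infty$. As $\rho\to0$, it converges to $\phi_v$ uniformly, together with its first two derivatives. Hence $\mathcal T_\gamma\phi\to\mathcal T_\gamma\phi_v$ uniformly. Fix $\rho$ so small that
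$$\eta:=\inf\mathcal T_\gamma\phi>0\qquad\text{and}\qquad\gamma+2\rho<\liminf\kappa .$$
By (18), $a:=-\phi'(0)>0$. After a translation of time, $\kappa\ge\gamma+2\rho$ on $[0,\infty)$.

We may take $\mathcal H=L^2(\mathbb R,e^{-2\rho y}dy;\mathbb R^d)$. Indeed, every infinite-dimensional Hilbert space contains an isometric copy of this space, and $f$ can be composed with the orthogonal projection onto that copy. Set
$$V(t)=v(\cdot+t),\qquad Z(t)=Z_v(\cdot+t),\qquad x(t)=CZ(t).$$
Translation by $t$ multiplies norms by $e^{\rho t}$. Therefore
$$\dot Z=AZ-BV,\qquad\|x(t)\|=e^{\rho t}\|x_v\|>0,\qquad\langle V(t),x(t')\rangle=e^{2\rho t}\phi(t'-t).\tag{19}$$

*Step 2: the gradients and the values.* The function $u(t):=e^{(\gamma+2\rho)t}/\beta(t)$ is positive and nonincreasing on $[0,\infty)$. At the point $x(t)$ we prescribe the gradient and the value
$$q(t):=\frac{V(t)}{\beta(t)},\qquad F(t):=a\int_t^\infty u(s)e^{-\gamma s}\,ds.$$
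We claim that, for some $L>0$ and all $t,t'\ge0$,
$$\Delta:=F(t')-F(t)-\langle q(t),x(t')-x(t)\rangle\ge\frac1{2L}\|q(t)-q(t')\|^2.\tag{20}$$
By (19) and the definition of $\eta$,
$$\Delta\ge\eta\,u(t)e^{-\gamma t}\Omega(t'-t)+a\int_t^{t'}\big(u(t)-u(s)\big)e^{-\gamma s}\,ds=:\Delta_1+\Delta_2 .$$
Since $t,t'\ge0$, we have
$$\Delta_1\ge\frac\eta2\,u(t)\big(e^{-\gamma t}-e^{-\gamma t'}\big)^2.\tag{21}$$

By monotonicity of $u$, the term $\Delta_2$ is the integral of $a|u(t)-u(s)|e^{-\gamma s}$ over the interval between $t$ and $t'$. Put $D=|u(t)-u(t')|\le u(0)$. The hypothesis $\dot\beta=\mathcal O(\beta^2)$ gives $|\dot u(s)|\le Ke^{(\gamma+2\rho)s}$. So, for a fixed $K_3\ge u(0)$, the function $u$ is Lipschitz with constant $\Lambda=K_3e^{(\gamma+2\rho)t'}$ on $[t'-1,t'+1]\cap[0,\infty)$.

The interval of length $D/(2\Lambda)\le1/2$ which starts at $t'$ and points towards $t$ therefore lies between $t$ and $t'$. On this interval, $|u(t)-u(s)|\ge D/2$. Hence
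$$\Delta_2\ge K^{-1}D^2e^{-2(\gamma+\rho)t'}.\tag{22}$$

Write $q=u\tilde V$, where $\tilde V(t)=e^{-(\gamma+2\rho)t}V(t)$. Both $\tilde V$ and its derivative have norm at most $Ke^{-(\gamma+\rho)t}$. It follows that
$$\|q(t)-q(t')\|\le KDe^{-(\gamma+\rho)t'}+Ku(t)\big|e^{-\gamma t}-e^{-\gamma t'}\big| .$$
As $u(t)\le u(0)$, inequalities (21) and (22) prove (20).

*Step 3: the function $f$.* At infinity, $F$, $q$ and $\phi$ tend to $0$. Moreover $\langle q(t),x(t')\rangle=u(t)e^{-\gamma t}\phi(t'-t)$, and $\phi$ is bounded. Letting $t'\to\infty$ in (20), and separately $t\to\infty$, we obtain
$$\langle q(t),x(t)\rangle-F(t)\ge\frac{\|q(t)\|^2}{2L},\qquad F(t')\ge\frac{\|q(t')\|^2}{2L}.$$
Thus the triples $(x(t),q(t),F(t))$, $t\ge0$, together with $(0,0,0)$, satisfy the hypothesis of Lemma A.2. We get a convex function $f$ with Lipschitz gradient such that
$$\min f=f(0)=0,\qquad f(x(t))=F(t),\qquad\beta(t)\nabla f(x(t))=V(t).$$
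By (19), $Z$ solves (3) for $t\ge0$ and has the required growth. It extends backwards to the initial time because $\nabla f$ is Lipschitz. Finally, if $\kappa\le\bar\kappa$, then
$$\beta(t)F(t)=a\int_t^\infty e^{2\rho s}\frac{\beta(t)}{\beta(s)}\,ds\ge\frac a{\bar\kappa}\,e^{2\rho t}.\qquad\square$$

Theorems 4 and 6 together give the following equivalence.

**Corollary 7.** *Assume $(\mathbf H_G)$, $(\mathbf H_\beta)$, $h=0$ and $\dim\mathcal H=\infty$. Suppose that $\dot\beta/\beta$ has a finite limit $\gamma\ne\gamma^*$. Each of the following properties, required for all $f$ satisfying $(\mathbf H_f)$ and all solutions of (3), is equivalent to $\gamma<\gamma^*$:*

*i) $x(t)$ is bounded;*

*ii) $f(x(t))-\min f=\mathcal O(1/\beta(t))$;*

*iii) $x(t)$ converges strongly to the minimum norm solution.*

## 4 Particular cases on the choice of $G$ and $\beta(t)$

### 4.1 Case $\gamma^*=+\infty$

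Recall that a Bernstein function has the form
$$\Psi(s)=k+bs+\int_0^\infty(1-e^{-s\tau})\,\nu(d\tau),\qquad k,b\ge0,\quad\nu\ge0,\quad\int\min(1,\tau)\,d\nu<\infty .$$

**Corollary 8.** *We have $\gamma^*=+\infty$ if and only if some nonzero Bernstein function $\Psi$ satisfies*
$$\operatorname{Re}\big(\Psi(-i\omega)G(i\omega)\big)\ge0\qquad\text{for all }\omega\in\mathbb R .$$
*This holds if $\operatorname{Re}G(i\omega)\ge0$ for all $\omega$. It fails if $CB>0$ and $CAB>0$.*

*Proof.* If $\Psi$ exists, then $M(s)=\Psi(-s)$ is admissible and positive on $(-\infty,0)$, so $\gamma^*=+\infty$. When $\operatorname{Re}G\ge0$, take $\Psi=1$.

Suppose that no such $\Psi$ exists. Then some $\phi\in\mathcal K$ satisfies
$$\inf_{\tau>0}\frac{\phi(0)-\phi(\tau)}{1-e^{-\tau}}>0.\tag{23}$$
Otherwise, the separation argument of Lemma 5, applied to these quotients in $\mathcal C([0,+\infty])$, would give a probability measure $m$ for which
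$$m\{+\infty\}-m\{0\}s+\int_{(0,\infty)}\frac{1-e^{s\tau}}{1-e^{-\tau}}\,m(d\tau)$$
is admissible. This function has the form $\Psi(-s)$ with $\Psi\neq0$.

We show that (23) implies $\gamma^*<\infty$. Put $a=-\phi'(0)>0$, and choose $K_4>0$ such that $\phi(0)-\phi(\tau)\ge a\tau-K_4\tau^2$ on $\mathbb R$. We use the elementary inequality
$$\tau-\frac{1-e^{-\gamma\tau}}\gamma\ge\frac{\gamma\tau^2}{2+\gamma\max(\tau,0)}.$$
For $\gamma\ge4K_4/a$, it gives $\mathcal T_\gamma\phi\ge0$ on $(-\infty,a/(2K_4)]$. On the remaining half-line, $\phi(0)-\phi(\tau)$ has a positive lower bound, which exceeds $a/\gamma$ for large $\gamma$. Lemma 5 ii) now applies.

Finally, let $CB>0$ and $CAB>0$. We construct $\phi$ satisfying (23). Take a nonzero even $v_0\in\mathcal C_c^\infty(\mathbb R)$ which is nonincreasing on $[0,\infty)$. The function $R=v_0*v_0$ has the same properties, and $R''(0)<0$. Choose $\tau_1>0$ such that $R'(\tau)\le R''(0)\tau/2$ on $[0,\tau_1]$. Put
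$$v(y)=\epsilon^{-1/2}\frac d{dy}\big[v_0(y/\epsilon)\big],\qquad R_\epsilon=R(\cdot/\epsilon).$$
Two integrations by parts give
$$\phi_v(\tau)=\int_0^\infty Ce^{yA}B\,R_\epsilon''(\tau-y)\,dy=CB\,R_\epsilon'(\tau)+CAB\,R_\epsilon(\tau)+\int_0^\infty CA^2e^{yA}B\,R_\epsilon(\tau-y)\,dy.$$
Uniformly in $\tau$, the last integral is $\mathcal O(\epsilon)$ and its derivative is $\mathcal O(1)$. Hence
$$\phi_v(0)-\phi_v(\tau)\ge\begin{cases}\big(CB\,|R''(0)|/(2\epsilon^2)-K\big)\tau,&0\le\tau\le\epsilon\tau_1,\\CAB\,\big(R(0)-R(\tau_1)\big)-K\epsilon,&\tau\ge\epsilon\tau_1.\end{cases}$$
This gives (23) for small $\epsilon$. $\square$

For $G=1/(s+c)$ we obtain $\gamma^*=+\infty$, and $(\mathbf H_G)$ holds with $M=c+s$. So Theorem 4 applies to
$$\dot x+\beta(t)\nabla f(x)+\nabla g(x)=0$$
for every strongly convex $g$ with Lipschitz gradient and every $\beta$ satisfying $(\mathbf H_\beta)$ with $\dot\beta/\beta$ bounded. For such $g$, this gives the performance asked for at the end of [1].

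### 4.2 Case $r=2$

Write $G(s)=\ell\big(s^{-2}-\alpha s^{-3}+\mathcal O(s^{-4})\big)$ at infinity.

**Corollary 9.** *If $\ell>0$ and $\alpha>0$, then $\gamma^*\le\alpha$. Equality holds if $\operatorname{Re}((\alpha+i\omega)G(i\omega))\ge0$ for all $\omega$.*

*Proof.* By Lemma A.1, an admissible multiplier can be written as $M(s)=k+bs+\int(1-e^{s\tau})\,d\nu$ with $\nu$ finite. As $\omega\to+\infty$,
$$0\le\frac{\omega^2}\ell\operatorname{Re}(MG)(i\omega)=\alpha b-k-\int(1-\cos\omega\tau)\,d\nu+\mathcal O(1/\omega).$$
Averaging over $\omega$ gives $k+\nu(\mathbb R)\le\alpha b$. Hence $b\ge0$ and $M(-\gamma)\le b(\alpha-\gamma)$, so $\gamma^*\le\alpha$. For the second assertion, use $M=\alpha+s$. $\square$

For the heavy ball system (2),
$$\operatorname{Re}\big((k+i\omega)G(i\omega)\big)=\frac{(\alpha-k)\omega^2+kc}{(c-\omega^2)^2+\alpha^2\omega^2}.$$
So $(\mathbf H_G)$ holds with $0<k<\alpha$, and $\gamma^*=\alpha$ for every $c>0$.

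As a check, consider the equation
$$X''+\frac a\theta X'+\nabla f(X)+\frac c{\theta^2}X=0,\qquad a>1 .$$
The substitution $\theta=e^t$ turns it into (2), with $\alpha=a-1$ and $\beta=e^{2t}$. Theorem 4 recovers the strong convergence known for $a>3$ [8]. In infinite dimension, Theorem 6 gives unbounded trajectories for $1<a<3$.

Next consider the third-order system
$$\dddot z+a_2\ddot z+a_1\dot z+a_0z+\beta(t)\nabla f(x)=0,\qquad x=\dot z+b_0z,$$
where
$$a_0>0,\qquad0<b_0<a_2,\qquad a_1a_2-a_0>a_2b_0(a_2-b_0).$$
Its linear part is stable by the Routh–Hurwitz test, and $\alpha=a_2-b_0$. The numerator of $\operatorname{Re}((k+i\omega)G(i\omega))$ is
$$(a_2-b_0-k)\omega^4+\big((k+b_0)a_1-a_0-kb_0a_2\big)\omega^2+kb_0a_0 .$$
Its coefficients are nonnegative for $k=\alpha$ and positive for $k$ slightly smaller. Thus $(\mathbf H_G)$ holds, and $\gamma^*=a_2-b_0$.

### 4.3 Cases $\beta(t)=t^m\ln^pt$ and $\beta(t)=t^me^{\gamma t^\lambda}$

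These are the two families studied in [1], where $\lambda\le1$. Let $t_0>1$, $m,p\ge0$ and $\gamma,\lambda>0$, with $(m,p)\ne(0,0)$ in the first family. We have, respectively,
$$\kappa(t)=\frac mt+\frac p{t\ln t}\qquad\text{and}\qquad\kappa(t)=\frac mt+\gamma\lambda t^{\lambda-1}.$$
Condition $(\mathbf H_\beta)$ holds for the first family, and for the second when $\lambda\le1$. In all cases $\dot\beta=\mathcal O(\beta^2)$. We obtain the following.

**Corollary 10.** *Assume $(\mathbf H_G)$.*

*i) Under $(\mathbf H_f)$, the conclusions of Theorem 4 hold for $\beta=t^m\ln^pt$. They hold for $\beta=t^me^{\gamma t^\lambda}$ if $\lambda<1$, or if $\lambda=1$ and $\gamma<\gamma^*$.*

*ii) Let $h=0$ and $\dim\mathcal H=\infty$. Suppose that $\lambda=1$ and $\gamma>\gamma^*$, or that $\lambda>1$ and $\gamma^*<\infty$. Then $\beta=t^me^{\gamma t^\lambda}$ produces an unbounded trajectory for some $f$ satisfying $(\mathbf H_f)$.*

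This explains the identical rates found in [1, 2]. On subexponential scalings of these types, all systems satisfying $(\mathbf H_G)$ have the same guarantee $o(1/\beta)$.

## 5 Example for comparison of the critical scalings

Take $\alpha,c,\delta>0$, and add to (2) a Hessian-driven damping which follows the scaling:
$$\ddot x+\alpha\dot x+\delta\frac d{dt}\big(\beta(t)\nabla f(x)\big)+\beta(t)\nabla f(x)+cx=0.\tag{24}$$
With the state $Z=(x,\dot x+\delta\beta\nabla f(x))$, this has the form (3), and
$$G(s)=\frac{1+\delta s}{s^2+\alpha s+c},\qquad CB=\delta,\qquad CAB=1-\alpha\delta .$$

**Proposition 11.** *System (24) satisfies $(\mathbf H_G)$. If $\alpha\delta\ge1$, then $\gamma^*=+\infty$. If $\alpha\delta<1$, then*
$$\gamma_0<\gamma^*<+\infty,\qquad\text{where}\quad\gamma_0:=\left(\frac{\sqrt{\delta c}+\sqrt{\alpha(1-\alpha\delta+\delta^2c)}}{1-\alpha\delta}\right)^2$$
*is the value of (5) when only affine multipliers are allowed.*

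*Proof.* For $k\ge0$, direct computation gives
$$\operatorname{Re}\big((k+i\omega)G(i\omega)\big)=\frac{\big(\sqrt\delta\,\omega^2-\sqrt{kc}\big)^2+\big[\alpha(1+k\delta)-(\sqrt k-\sqrt{\delta c})^2\big]\omega^2}{(c-\omega^2)^2+\alpha^2\omega^2}.\tag{25}$$
The choice $k=\delta c$ proves $(\mathbf H_G)$. The real part of $G(i\omega)$ has the sign of $c+(\alpha\delta-1)\omega^2$. So Corollary 8 shows that $\gamma^*=+\infty$ exactly when $\alpha\delta\ge1$.

Let $\alpha\delta<1$. A nonzero multiplier $k+bs$ with $b\le0$ violates admissibility at high frequencies, so we may normalize $b=1$. The largest admissible $k$ is then the largest zero of the square bracket in (25), which is $\gamma_0$.

For $k=\gamma_0$, expression (25) is nonnegative, tends to $\delta$ at infinity, and vanishes only at two points $\pm\omega_0\neq0$. Since $G(i\omega_0)\ne0$ and $\gamma_0>0$, this vanishing forces $\operatorname{Im}G(i\omega_0)\ne0$. Hence there is $\tau>0$, close to $2\pi/\omega_0$, such that
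$$\operatorname{Re}\big((1-e^{i\omega_0\tau})G(i\omega_0)\big)>0 .$$
For small $\eta>0$, the multiplier $M(s)=\gamma_0+s+\eta(1-e^{s\tau})$ is therefore admissible. It satisfies $M(-\gamma_0)>0$, so $\gamma^*>\gamma_0$ by continuity. $\square$

Affine multipliers use only the chain rule and the convexity inequality between $x(t)$ and a minimizer, which are the usual ingredients of an energy estimate. When $\alpha\delta<1$, they do not reach the true limit.

With the values $\alpha=c=5$ used in the experiments of [1], we obtain:

| System | Critical scaling |
|---|---|
| First order (1) | $\gamma^*=+\infty$ |
| Heavy ball (2) | $\gamma^*=5$ |
| System (24), $\delta=1/10$ | $13+2\sqrt{22}<\gamma^*<+\infty$ |
| System (24), $\delta\ge1/5$ | $\gamma^*=+\infty$ |

## 6 Discussion and Conclusion

For the systems (3) satisfying $(\mathbf H_G)$, a single number governs temporal scaling. Under the hypotheses of Corollary 7, boundedness, the rate $1/\beta$ and strong convergence to the minimum norm solution are guaranteed together or fail together. The first-order system has no exponential limit, whereas the heavy ball system is limited by its friction coefficient.

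Several cases are not decided here:

- We make no claim when $\dot\beta/\beta\to\gamma^*$.
- Theorem 4 does not cover transfer functions for which the frequency inequality can be satisfied, but not in the strict form (6).
- The counterexample is infinite-dimensional, and in a fixed finite dimension the limit might be larger.
- A Hessian damping whose coefficient is not proportional to $\beta$ lies outside (3).

A natural next problem is the exact worst-case rate of the values above $\gamma^*$. The weighted space in the proof of Theorem 6 suggests studying the frequency inequality on the lines $\operatorname{Re}s=\rho>0$.

## Appendix

**Lemma A.1.** *Suppose that $r=2$ and $\ell>0$. If $M$ is admissible, then $\sigma=0$ and $\nu$ is finite.*

*Proof.* We have $G(i\omega)=-\ell\omega^{-2}+\mathcal O(\omega^{-3})$. Admissibility therefore gives $\operatorname{Re}M(i\omega)\le K|\operatorname{Im}M(i\omega)|/\omega$ for large $\omega$. By (4), there is $K_5>0$ such that, for all $\omega>0$,
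$$\sigma\omega^2+\int(1-\cos\omega\tau)\,d\nu\le K_5+K_5\int_{|\tau|\le1}|\tau|\Big(1-\frac{\sin\omega\tau}{\omega\tau}\Big)d\nu .$$
Integrate against $\lambda^{-1}e^{-\omega/\lambda}d\omega$ on $(0,\infty)$. Using $1-\frac{\arctan y}y\le\frac{y^2}{1+y^2}$, we obtain
$$2\sigma\lambda^2+\int\frac{\lambda^2\tau^2}{1+\lambda^2\tau^2}\,d\nu\le K_5+K_5\int_{|\tau|\le1}|\tau|\,\frac{\lambda^2\tau^2}{1+\lambda^2\tau^2}\,d\nu .$$
The contribution of $|\tau|\le1/(2K_5)$ on the right is absorbed by half the integral on the left. The remaining contribution is bounded independently of $\lambda$. Letting $\lambda\to\infty$ proves the lemma. $\square$

The following interpolation result is due to Taylor, Hendrickx and Glineur [18] for finite families, and to Azagra and Mudarra [19] in Hilbert spaces. We include a short proof.

**Lemma A.2.** *Let $L>0$, and let $(x_i,q_i,F_i)$ be a nonempty family in $\mathcal H\times\mathcal H\times\mathbb R$ such that*
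$$F_j\ge F_i+\langle q_i,x_j-x_i\rangle+\frac1{2L}\|q_i-q_j\|^2\qquad\text{for all }i,j .$$
*Then there is a convex function $f$ with $L$-Lipschitz gradient such that $f(x_i)=F_i$ and $\nabla f(x_i)=q_i$ for all $i$.*

*Proof.* The function
$$\psi(q)=\sup_j\Big\{\langle q,x_j\rangle-F_j+\frac1{2L}\|q-q_j\|^2\Big\}$$
is lower semicontinuous and $1/L$-strongly convex. The hypothesis gives $\psi(q_i)=\langle q_i,x_i\rangle-F_i$. Hence $\psi$ is proper and $x_i\in\partial\psi(q_i)$. Its conjugate $f=\psi^*$ is convex, has an $L$-Lipschitz gradient, and satisfies $\nabla f(x_i)=q_i$ and $f(x_i)=F_i$. $\square$
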